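\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\G{\mathbb{G}}
\def\1{\mathbf{1}}
\def\Ac{\mathcal{A}}
\def\Cc{\mathcal{C}}
\def\Gc{\mathcal{G}}
\def\eps{\varepsilon}

\begin{document}

\title{Sharp integrability conditions for exponential utility maximization with compact constraints in a market with default}
\author{Claude}
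\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an investor with exponential utility and risk aversion $\gamma$, who holds a nonnegative claim and trades one stock exposed to a default. The amount invested lies in a compact set $C$ containing $0$. Lim and Quenez characterized the value function as the unique bounded nonnegative solution of a BSDE (backward stochastic differential equation) when $C$ is convex, the jump is bounded, and the drift and the variance have large exponential moments. We determine how far these conditions can be weakened. First, for a {\em non convex} set and a bounded jump, the condition $\E[\exp(b\int_0^T\sigma_t^2dt)]<\infty$ guarantees the characterization if and only if $b\geq\gamma^2\kappa(C)$, where $\kappa(C)$ is an explicit constant given by the {\em gaps} of $C$. Second, for a nontrivial {\em interval}, the jump may be unbounded. If $R$ is the realized volatility and $\Phi\geq0$ is nondecreasing, the condition $\E[e^{\Phi(R)}]<\infty$ guarantees the characterization if and only if $\int_1^\infty\Phi(x)x^{-2}dx=\infty$. The same test governs the approximation of the non constrained value function by bounded strategies. Finally, for Poisson jumps and an interval allowing short sales, the test becomes $\liminf_{x\to\infty}\Phi(x)/x>0$. No moment of the drift is needed in any of these cases.
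\end{abstract}

\textbf{Keywords:} exponential utility, default time, portfolio constraints, backward stochastic differential equation, relative entropy, indifference price.

\textbf{MSC Classification (2020):} 60H10, 60G44, 91G10, 93E20.

\section{Introduction}

This paper is concerned with the integrability needed to solve a constrained utility maximization problem by a BSDE. The stock price follows
\[
dS_t=S_{t^-}(\mu_tdt+\sigma_tdW_t+\beta_tdN_t),\qquad 0\leq t\leq T,
\]
where $W$ is a Brownian motion and $N$ is the indicator process of a default. The investor has utility $-e^{-\gamma x}$ and receives a claim $\xi\geq0$ at time $T$. The amount held in the stock must stay in a compact set $C$ containing $0$. We put $K=\max_{x\in C}|x|$.

For bounded coefficients, Lim and Quenez \cite{LQ} identify the value function with the solution of a Lipschitz BSDE. For unbounded coefficients, they prove \cite[Theorem 7.1]{LQ} that it is still the unique bounded nonnegative solution, provided that $C$ is convex, $\beta$ is bounded and
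\begin{equation}\label{LQcond}
\E\Big[\exp\Big(2\gamma K\int_0^T|\mu_t|dt\Big)\Big]+\E\Big[\exp\Big(8\gamma^2K^2\int_0^T\sigma_t^2dt\Big)\Big]<\infty .
\end{equation}
By letting $K$ tend to infinity, they then approximate the non constrained value function and the indifference price \cite[Theorem 7.2 and Remark 8.3]{LQ}. This step uses exponential moments of every order, which excludes for instance a variance of Heston type. We ask which of these conditions are really needed.

The other results on such equations are mainly of two kinds:
\begin{itemize}
\item The first kind concerns {\em bounded data}, for which the logarithm of the value function is a bounded solution of a quadratic BSDE. We refer to Hu \emph{et al.} \cite{HIM} for closed constraints in a Brownian filtration, to Becherer \cite{Be} and Morlais \cite{Mo} for jumps, and to Ankirchner \emph{et al.} \cite{ABE} and Kharroubi and Lim \cite{KL} for default times.
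\item The second kind allows {\em unbounded data} in a continuous filtration, and obtains uniqueness from convexity and exponential moments. See Briand and Hu \cite{BH}, Delbaen \emph{et al.} \cite{DHR}, Mocha and Westray \cite{MW} and, for utility maximization, Hu \emph{et al.} \cite{HLT}. For power utility, Frei \emph{et al.} \cite{FMW} give sharp conditions on the market price of risk for a bounded solution to exist.
\end{itemize}
These works restrict the claim and the market price of risk. To our knowledge, the optimal form of (\ref{LQcond}) has not been determined, for convex or for non convex sets.

In this paper, we first treat a {\em non convex} set $C$. A {\em gap} of $C$ is a bounded connected component of $\R\setminus C$. We define
\begin{equation}\label{kappa}
\kappa(C)=\frac12\sup\big\{(c_2-c_1)\max(|c_1|,|c_2|)\;:\;(c_1,c_2)\text{ is a gap of }C\big\},
\end{equation}
with $\kappa(C)=0$ for an interval. When $\beta$ is bounded, we show that the first term of (\ref{LQcond}) can be removed, and that $8\gamma^2K^2$ can be replaced by $\gamma^2\kappa(C)$ but by {\em no smaller constant} (Theorem \ref{Tgap}). This holds for each non convex $C$, and the critical value is included.

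Second, we treat an {\em interval} which is not a point. The jump may then be unbounded, and we only impose a condition on the realized volatility $R=(\int_0^T\sigma_t^2dt+\int_0^T\beta_t^2dN_t)^{1/2}$. For a nondecreasing $\Phi\geq0$, the condition $\E[e^{\Phi(R)}]<\infty$ is sufficient if and only if $\int_1^\infty\Phi(x)x^{-2}dx=\infty$ (Theorem \ref{Tint}). Thus the exponent of order $R^2$ in (\ref{LQcond}) can be lowered to $R/\log R$, but not to $R/\log^2R$. The same test is exact for the approximation by bounded strategies (Theorem \ref{Tprice}). It relies on the presence of a single jump: for a Poisson process and an interval allowing short sales, an exponential moment of $R$ is the exact requirement (Theorem \ref{Tpois}).

Necessity always refers to the class of all markets satisfying the given condition. Below each threshold we construct a market and a claim, with moments of all orders, for which the BSDE has two bounded solutions. In the examples with one default, $\mu=\beta=0$.

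The proofs use several known ideas. Bounding the entropy of a candidate dual measure comes from \cite{DHR,HLT}; see also Ruf \cite{Ru} for a proof of Novikov's criterion by change of measure. Weak tails of the quadratic variation go back to Az\'ema \emph{et al.} \cite{AGY}; for local martingales with jumps, see Liptser and Novikov \cite{LN} and Hulley and Ruf \cite{HR}. Our first example uses a Brownian motion with drift, like the classical proof that Novikov's constant \cite{No} is optimal. The importance of the choice of admissible strategies is well known from Delbaen \emph{et al.} \cite{six} and Schachermayer \cite{Sc}. The main new ingredient is a dual measure which {\em depends on the competing strategy}, through a position lying in the convex hull of $C$. This is what replaces convexity and produces $\kappa(C)$.

Section 2 describes the model. Section 3 contains the tools common to all cases. Sections 4 and 5 deal with non convex sets and with intervals. Section 6 is devoted to the non constrained problem and the indifference price, and Section 7 to Poisson jumps. Two technical proofs are given in the Appendix.

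\section{The market model}

We use the framework of \cite{LQ}. A complete probability space $(\Omega,\Gc,\P)$ carries a real Brownian motion $W$ and a default time $\tau>0$ with $\P(\tau>T)>0$. We put $N_t=\1_{\tau\leq t}$ and denote by $\G=(\Gc_t)_{t\leq T}$ the usual augmentation of the filtration of $(W,N)$. We suppose that $\Gc_0$ is trivial, that $W$ is a $\G$-Brownian motion, and that $M_t=N_t-\int_0^t\lambda_sds$ is a martingale for some predictable $\lambda\geq0$. As in \cite[Lemma 2.1]{LQ}, every local martingale starting from $0$ is the sum of stochastic integrals with respect to $W$ and $M$. Localizing sequences are a.s.\ equal to $T$ from some rank on.

\begin{Assumption}\label{standing}
The processes $\mu$, $\sigma$, $\beta$ are predictable, $\sigma>0$, $\beta\Delta N>-1$, and
\[
\int_0^T(|\mu_t|+\sigma_t^2+\lambda_t\beta_t^2)\,dt<\infty\quad a.s.
\]
\end{Assumption}

Such data will be called a {\em market}. A {\em claim} is a nonnegative $\xi\in L^2(\Gc_T)$. In \cite{LQ}, the stochastic exponential of $-\int(\mu+\lambda\beta)\sigma^{-1}dW$ is also supposed to be a martingale. We do not need this, and it holds trivially in our examples with one default. We write
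\[
\Sigma_t=\int_0^t\sigma_s^2ds,\qquad R=\Big(\Sigma_T+\int_0^T\beta_t^2dN_t\Big)^{1/2}.
\]

Throughout, $C\subset\R$ is compact and {\em contains $0$}. Let $\Cc$ be the set of predictable $C$-valued processes. For a strategy $\pi$, put
\[
X^\pi_t=\int_0^t\pi_s(\mu_sds+\sigma_sdW_s+\beta_sdN_s),\qquad
J^\pi_t=\E\big[e^{-\gamma(X^\pi_T-X^\pi_t+\xi)}\,\big|\,\Gc_t\big]\in(0,\infty].
\]
Let $\Cc_b$ be the set of $\pi\in\Cc$ such that $X^\pi$ is bounded. The value function and its analogue for bounded wealth are
\[
J_t=\essinf_{\pi\in\Cc}J^\pi_t,\qquad \bar J_t=\essinf_{\pi\in\Cc_b}J^\pi_t .
\]
The BSDE of \cite{LQ} is
\begin{equation}\label{bsde}
-\,dY_t=f(t,Y_{t^-},Z_t,U_t)dt-Z_tdW_t-U_tdM_t,\qquad Y_T=e^{-\gamma\xi},
\end{equation}
where $f=\min_{x\in C}f^x$ and
\[
f^x(t,y,z,u)=\frac{\gamma^2}{2}x^2\sigma_t^2y-\gamma x(\mu_ty+\sigma_tz)-\lambda_t(1-e^{-\gamma x\beta_t})(y+u).
\]

\begin{Definition}
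A {\em solution} is a triple satisfying (\ref{bsde}), where $Y$ is c\`adl\`ag, adapted, nonnegative and bounded, $Z$ and $U$ are predictable with $\E[\int_0^T(Z_t^2+\lambda_tU_t^2)dt]<\infty$, and the driver is a.s.\ integrable on $[0,T]$. We say that {\em property} (U) holds if (\ref{bsde}) has exactly one solution and this solution satisfies $Y_t=J_t$ a.s.\ for every $t$.
\end{Definition}

Property (U) is the conclusion of \cite[Theorem 7.1]{LQ}. Replacing $(C,\xi)$ by $(\gamma C,\gamma\xi)$ reduces the problem to $\gamma=1$, and $\kappa(\gamma C)=\gamma^2\kappa(C)$. Unless stated otherwise, we therefore take $\gamma=1$ in Section 3 and in all the proofs, and we write $\kappa=\kappa(C)$.

\section{Strategies valued in a compact set: general results}

\subsection{The solutions of the BSDE}

We begin with two observations. Suppose that $(Y,Z,U)$ satisfies (\ref{bsde}) with $0\leq Y\leq c$, the stochastic integrals being only local martingales. Since $f\leq f^0=0$, the process $Y$ is a bounded submartingale. By the energy inequality, its increasing part $A$ satisfies $\E[A_T^2]\leq2c^2$. Hence the square integrability of $(Z,U)$ is automatic, with a bound depending only on $c$. Also, $Y_-+U=Y$ at the jumps of $N$, so that $0\leq Y_-+U\leq c$ holds $\lambda_tdt\otimes d\P$-a.e. It follows that
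\begin{equation}\label{fbound}
|f(t,Y_{t^-},Z_t,U_t)|\leq K(c|\mu_t|+\sigma_t|Z_t|)+c\lambda_t .
\end{equation}

Next, let $\nu$ be a bounded predictable process such that $f^{\nu_t}(t,Y_{t^-},Z_t,U_t)$ is a.s.\ integrable on $[0,T]$. Then so is $\lambda e^{-\nu\beta}(Y_-+U)$, because all the other terms of $f^\nu$ are. The product rule gives
\begin{equation}\label{product}
d(e^{-X^\nu}Y)=e^{-X^\nu_-}\Big[(f^\nu-f)dt+(Z-\nu\sigma Y_-)dW+\big(e^{-\nu\beta}(Y_-+U)-Y_-\big)dM\Big],
\end{equation}
and the last two terms define local martingales.

\begin{Proposition}\label{sandwich}
In every market and for every claim, the following properties hold:
\begin{enumerate}[(i)]
\item Every solution satisfies $\inf_tY_t>0$ and $J_t\leq Y_t\leq\bar J_t$ a.s.
\item There exists a solution such that $Y_t=\bar J_t$ a.s.\ for every $t$.
\item If every solution satisfies $Y_0\leq J_0^\pi$ for all $\pi\in\Cc$, then {\rm(U)} holds and there exists an optimal strategy in $\Cc$.
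\end{enumerate}
\end{Proposition}

\begin{proof}
(i) Let $\bar\pi_t$ be the smallest minimizer over $C$ of $x\mapsto f^x(t,Y_{t^-},Z_t,U_t)$. This process is predictable. By (\ref{product}), $e^{-X^{\bar\pi}}Y$ is a nonnegative local martingale, hence a supermartingale, and its terminal value is positive. This gives $\inf_tY_t>0$ and $Y_t\geq J^{\bar\pi}_t\geq J_t$.

If $\pi\in\Cc_b$, then $\pi\beta$ is bounded $\lambda_tdt\otimes d\P$-a.e., so (\ref{product}) applies to $\pi$. Thus $e^{-X^\pi}Y$ is a bounded submartingale, and $Y_t\leq J_t^\pi$.

(ii) See Appendix \ref{Aexist}.

(iii) Let $Y$ be a solution. Since $Y_0\leq J_0^{\bar\pi}$, the supermartingale $e^{-X^{\bar\pi}}Y$ is a martingale, and $Y_t=J_t^{\bar\pi}$. Fix $\pi\in\Cc$ and $t$. Let $\pi'$ follow $\bar\pi$, except that it switches to $\pi$ after time $t$ on the event $\{J_t^\pi<Y_t\}$. Then
\[
\E\big[e^{-X_t^{\bar\pi}}Y_t\big]=Y_0\leq J_0^{\pi'}=\E\big[e^{-X_t^{\bar\pi}}\min(J^\pi_t,Y_t)\big],
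\]
so this event is negligible. Hence $Y_t=J_t$ and $\bar\pi$ is optimal. Finally, $Y$ determines $(Z,U)$, and a solution exists by (ii).
\end{proof}

Given a solution, we may modify $U$ on a negligible set so that $0<Y_-+U\leq\|Y\|_\infty$. We put $y=\log Y$, $z=Z/Y_-$, $u=\log(1+U/Y_-)$ and
\[
F_t(x)=\tfrac12(z_t-x\sigma_t)^2-x\mu_t+\lambda_t(e^{u_t-x\beta_t}-1),\qquad x\in\R .
\]
Then $f^x=Y_-(F(x)-F(0))$, and by It\^o's formula (\ref{bsde}) becomes
\begin{equation}\label{log}
dy_t=-\min_{x\in C}F_t(x)\,dt+z_tdW_t+u_tdN_t,\qquad y_T=-\xi .
\end{equation}
Conversely, suppose that $y$ is bounded above and satisfies (\ref{log}), with $\int_0^T(z_t^2+\lambda_te^{u_t})dt<\infty$ a.s. Then $e^y$ gives a solution of (\ref{bsde}), by the first observation above.

\subsection{A change of probability}

The constant $\kappa$ appears through the following lemma.

\begin{Lemma}\label{geom}
Let $F:\R\to\R$ be convex and twice continuously differentiable. Let $F^*=\min_CF$, and let $I$ be the nonempty compact interval $\{x\in\conv C:F(x)\leq F^*\}$. For $\pi\in C$, let $\nu$ be the point of $I$ nearest to $\pi$. Then
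\[
F(\nu)=F^*,\qquad(\pi-\nu)F'(\nu)\geq0,\qquad \nu F'(\nu)\leq\kappa\max_{\conv C}F''.
\]
\end{Lemma}

\begin{proof}
If $\pi\in I$, then $\nu=\pi$ and $F(\nu)=F^*$. Otherwise, $F(\nu)\leq F^*$ and $F>F^*$ strictly between $\nu$ and $\pi$. In both cases the first two assertions follow.

For the third one, we may suppose that $\nu F'(\nu)>0$ and, by symmetry, that $\nu>0$. Then $F<F^*$ just to the left of $\nu$, while $F(0)\geq F^*$. So there exists $\nu'\in[0,\nu)$ with $F(\nu')=F^*$ and $F<F^*$ on $(\nu',\nu)$. This interval lies in $\conv C$ and does not meet $C$. It is therefore contained in a gap, and $\nu(\nu-\nu')\leq2\kappa$. Since $F(\nu')=F(\nu)$, Taylor's formula at $\nu$ gives $F'(\nu)=\frac12(\nu-\nu')F''(x)$ for some $x\in(\nu',\nu)$. The result follows.
\end{proof}

In the rest of this subsection, we suppose that {\em $C$ is an interval or $\beta$ is bounded}. We fix a solution $Y$ and a strategy $\pi\in\Cc$. Let $\nu_t$ be given by Lemma \ref{geom} applied to $F_t$ and $\pi_t$. For each real $a$, the set $\{\max I_t\geq a\}$ is the set where the minimum of $F_t$ over $[a,\infty)\cap\conv C$ is at most $F_t^*$. So $\max I_t$ is predictable, as are $\min I_t$ and $\nu_t$. Put
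\[
q=z-\nu\sigma,\qquad\tilde\lambda=\lambda e^{u-\nu\beta},\qquad\text{so that}\qquad F'(\nu)=-(\mu+\sigma q+\tilde\lambda\beta).
\]
On $\conv C$ we have $F''\leq\sigma^2+\tilde\lambda\beta^2e^{2K|\beta|}$. Hence there is a constant $c_0\geq0$, equal to $0$ if $C$ is an interval, such that
\begin{equation}\label{slack}
\chi_t:=\kappa\sigma_t^2+c_0\tilde\lambda_t-\nu_tF_t'(\nu_t)\geq0 .
\end{equation}
Since $F(\nu)=F^*$, we have $f^\nu=f$. By (\ref{product}), the process $D=e^{-X^\nu}Y/Y_0$ is a positive local martingale, with
\[
dD_t=D_{t^-}\big(q_tdW_t+(e^{u_t-\nu_t\beta_t}-1)dM_t\big),
\]
and $\int_0^T\tilde\lambda_tdt<\infty$ a.s.

We also have $\int_0^T\tilde\lambda_t|\beta_t|dt<\infty$ a.s. This is clear if $\beta$ is bounded, so let $C$ be an interval. Where $\nu\beta\geq0$, we have $\tilde\lambda|\beta|\leq\lambda|\beta|\,\|Y\|_\infty/\inf_tY_t$. Where $\nu\beta<0$, the inequality $\nu F'(\nu)\leq0$ gives $\tilde\lambda|\beta|\leq|\mu+\sigma q|$. Both bounds are a.s.\ integrable.

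\begin{Proposition}\label{entropy}
Let $\Psi\geq0$ be $\Gc_T$-measurable, with $\E[\exp(\kappa\Sigma_T+\Psi)]<\infty$. Then $D$ is a martingale, and the probability $d\Q=D_Td\P$ satisfies
\[
\E^\Q\Big[\Psi+\int_0^T\chi_tdt\Big]<\infty .
\]
\end{Proposition}

\begin{proof}
Choose a localizing sequence $(\rho_n)$ for $D$ such that
\[
\int_0^{\rho_n}\big(|\mu_t|+\sigma_t^2+q_t^2+\tilde\lambda_t(1+|\beta_t|)\big)dt\leq n,
\]
and let $d\Q_n=D_{\rho_n}d\P$. By Girsanov's theorem, under $\Q_n$ and up to $\rho_n$, the process $W$ has drift $q$ and $N$ has intensity $\tilde\lambda$. So $X^\nu+\int\nu F'(\nu)dt$, stopped at $\rho_n$, is a $\Q_n$-martingale. Moreover,
\begin{equation}\label{onejump}
c_0\,\E^{\Q_n}\Big[\int_0^{\rho_n}\tilde\lambda_tdt\Big]=c_0\,\E^{\Q_n}[N_{\rho_n}]\leq c_0 .
\end{equation}
Put $c=c_0+\log(\|Y\|_\infty/Y_0)$. Since $\log D\leq\log(\|Y\|_\infty/Y_0)-X^\nu$, we obtain
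\[
\E^{\Q_n}[\log D_{\rho_n}]\leq c+\E^{\Q_n}\Big[\kappa\Sigma_{\rho_n}-\int_0^{\rho_n}\chi_tdt\Big].
\]
Recall the entropy inequality $\E^{\Q_n}[\eta]\leq\E^{\Q_n}[\log D_{\rho_n}]+\log\E[e^\eta]$, valid for $\eta\geq0$. We apply it to $\eta=\kappa\Sigma_{\rho_n}+\Psi+a\1_{\rho_n<T}$, with $a>0$. The bounded term $\kappa\Sigma_{\rho_n}$ cancels, which leaves
\[
\E^{\Q_n}\Big[\Psi+\int_0^{\rho_n}\chi_tdt\Big]+a\,\Q_n(\rho_n<T)\leq c+\log\E\big[\exp(\kappa\Sigma_T+\Psi+a\1_{\rho_n<T})\big].
\]
As $n\to\infty$, the right-hand side tends to a finite limit $c'$ which does not depend on $a$. Since $a$ is arbitrary, $\Q_n(\rho_n<T)\to0$. Therefore $\E[D_T]\geq\Q_n(\rho_n=T)\to1$, and $D$ is a martingale. The measures $\Q$ and $\Q_n$ agree on $\{\rho_n=T\}$, so monotone convergence gives $\E^\Q[\Psi+\int_0^T\chi_tdt]\leq c'$.
\end{proof}

When this proposition applies, we put $\tilde W=W-\int q\,dt$, $\tilde M=N-\int\tilde\lambda\,dt$, $\delta=\nu-\pi$ and $V=X_T^\nu-X_T^\pi$. We have $|\delta|\leq2K$, and $-\delta F'(\nu)\geq0$ by Lemma \ref{geom}. Hence
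\begin{equation}\label{verif}
J_0^\pi=Y_0\,\E^\Q[e^V],\qquad V=\int_0^T\delta_t\sigma_td\tilde W_t+\int_0^T\delta_t\beta_td\tilde M_t+\int_0^T|\delta_tF_t'(\nu_t)|dt .
\end{equation}
By Proposition \ref{sandwich}, property (U) and the existence of an optimal strategy follow once we show that $\E^\Q[e^V]\geq1$ for all $Y$ and $\pi$.

\subsection{A family of markets}\label{family}

Our examples with one default are described on an infinite time scale. Let $s(t)=t/(T-t)$, and let $B$ be the Brownian motion on $[0,\infty)$ defined by $B_{s(t)}=\int_0^t\sqrt{s'(r)}\,dW_r$. In the filtration of $B$, take a finite stopping time $\theta$ and a predictable process $\ell\geq0$ with $\int_0^\theta\ell_sds<\infty$ a.s. With a standard exponential variable $\mathbf e$ independent of $W$, put
\[
\tau'=\inf\Big\{s:\int_0^{s\wedge\theta}\ell_rdr\geq\mathbf e\Big\},\qquad\zeta=\theta\wedge\tau'.
\]
The default time is given by $s(\tau)=\tau'$, with $\tau=\infty$ if $\tau'=\infty$. We take $\mu=\beta=0$ and
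\[
(\sigma_t^2,\lambda_t)=\big(s'(t),\,s'(t)\ell_{s(t)}\big)\ \text{ while }s(t)\leq\zeta,\qquad(\sigma_t^2,\lambda_t)=(1,0)\ \text{ afterwards}.
\]
This is the Cox construction, so $W$ is a $\G$-Brownian motion and the representation property holds (see \cite[Chapter 7]{JYC}). Also $\P(\tau>T)>0$. We thus obtain a market, in which
\begin{equation}\label{tail}
R^2=\Sigma_T\leq\zeta+T,\qquad\P(\zeta>s)=\E\Big[\1_{\theta>s}\exp\Big(-\int_0^s\ell_rdr\Big)\Big].
\end{equation}

Now let $(y_s)$ be a nonpositive process which is constant after $\zeta$, with $y_\zeta\in L^2$. Suppose that on $[0,\zeta]$
\begin{equation}\label{clock}
dy_s=-\Big[\tfrac12\dist(z_s,C)^2+\ell_s(e^{u_s}-1)\Big]ds+z_sdB_s+u_s\,d\1_{\tau'\leq s},
\end{equation}
with $\int_0^\zeta(z_s^2+\ell_se^{u_s})ds<\infty$. Then $(y_{s(t)})$ satisfies (\ref{log}); after $\zeta$, this is because $0\in C$. So $y$ gives a solution of (\ref{bsde}) for the claim $\xi=-y_\zeta$. Note finally that, since $\mu=\beta=0$, changing $W$ into $-W$ exchanges the roles of $C$ and $-C$.

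\section{Case of a non convex set}

In this section, $C$ is not an interval, so that $\kappa(C)>0$.

\begin{Theorem}[Critical exponential moment]\label{Tgap}
Let $C$ be a non convex compact set containing $0$.
\begin{enumerate}[(i)]
\item Suppose that $\beta$ is bounded and that
\[
\E\Big[\exp\Big(\gamma^2\kappa(C)\int_0^T\sigma_t^2dt\Big)\Big]<\infty .
\]
Then, for every claim, {\rm(U)} holds and there exists an optimal strategy in $\Cc$.
\item Let $0\leq b<\gamma^2\kappa(C)$. There exist a market with $\mu=\beta=0$ and $\E[\exp(b\int_0^T\sigma_t^2dt)]<\infty$, and a claim with moments of all orders, for which (\ref{bsde}) has two solutions with different initial values. In particular, $J_0<\bar J_0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) We apply Proposition \ref{entropy} with $\Psi=0$. Put
\[
\Gamma=\Big\{|F'(\nu)|\geq\frac{\kappa\sigma^2}{2K}\Big\},\qquad\eps=\frac{\kappa}{4K^2}.
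\]
Outside $\Gamma$, (\ref{slack}) gives $\chi\geq\kappa\sigma^2/2$, so that $\E^\Q[\int_0^T\1_{\Gamma^c}\sigma_t^2dt]<\infty$. Also, $\beta$ is bounded and $\E^\Q[\int_0^T\tilde\lambda_tdt]\leq1$. Hence
\[
L'=\int\1_{\Gamma^c}\,\delta\sigma\,d\tilde W+\int\delta\beta\,d\tilde M
\]
is a $\Q$-martingale. On $\Gamma$, since $|\delta|\leq 2K$, we have $|\delta F'(\nu)|\geq\eps\delta^2\sigma^2$. With $L=\int\1_\Gamma\,\delta\sigma\,d\tilde W$, formula (\ref{verif}) and the inequality $x\geq1-e^{-x}$ give
\[
e^V-1\geq V\geq L_T'+L_T+\eps\langle L\rangle_T\geq L_T'+\frac{1}{2\eps}\Big(1-e^{-2\eps L_T-2\eps^2\langle L\rangle_T}\Big).
\]
The last exponential is the terminal value of a positive $\Q$-local martingale starting from $1$, so its expectation is at most $1$. Thus $\E^\Q[e^V]\geq1$, which proves (i).

\medskip
(ii) We use the markets of Section \ref{family}, with a constant $\ell$.

\noindent\textbf{Step 1: the parameters.} By symmetry, we may suppose that there is a gap $(c_1,c_2)$ with $c_1\geq0$ and $\frac12c_2(c_2-c_1)>b$. Choose $0<d_2<d_1\leq(c_2-c_1)/2$ such that $m=(d_1+d_2)/2$ satisfies $mc_2>b$. Put
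\[
z_i=c_2-d_i\quad(i=1,2),\qquad\ell=mc_2-\tfrac12d_1d_2 .
\]
Then $0<z_1<z_2$ and $\dist(z_i,C)=d_i$. A direct computation and the inequality $m^2\geq d_1d_2$ give
\begin{equation}\label{param}
\ell=\tfrac12d_i^2+mz_i>0\quad(i=1,2),\qquad\ell+\tfrac12m^2\geq mc_2>b .
\end{equation}

\noindent\textbf{Step 2: two processes which meet.} Let $H_s=B_s+ms$ and $\eps>0$. We define
\[
\Upsilon_s=\frac{\eps}{\ell}\,e^{-s}\min\big(e^{z_1H_s},e^{z_2H_s}\big),\qquad
k^i_s=(4-i)\eps-\ell\int_0^s\Upsilon_re^{-z_iH_r}dr,
\]
and $\hat Y^i_s=k_s^ie^{z_iH_s}$. We have $2\eps\leq k^1\leq3\eps$ and $\eps\leq k^2\leq2\eps$, with $\hat Y_0^1=3\eps$ and $\hat Y^2_0=2\eps$. Let $\theta$ be the first time at which $\hat Y^1=\hat Y^2$. Up to $\theta$ we have $\hat Y^2\leq\hat Y^1$, and therefore
\[
H_s\leq h:=\frac{\log3}{z_2-z_1}.
\]
Since $m>0$, the time $\theta$ is finite, and
\[
\P(\theta>s)\leq\P(H_s\leq h)\leq e^{mh}\,\E[e^{-mH_s}]=e^{mh-m^2s/2}.
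\]
By (\ref{tail}), $\P(\zeta>s)\leq e^{mh-(\ell+m^2/2)s}$. With (\ref{param}), this gives $\E[e^{b\Sigma_T}]<\infty$. As $h$ does not depend on $\eps$, we can fix $\eps$ so small that $\hat Y^1$, $\hat Y^2$ and $\Upsilon$ are at most $1$ on $[0,\theta]$.

\noindent\textbf{Step 3: the two solutions.} We define the claim by $e^{-\xi}=\Upsilon_\zeta$ if $\tau'\leq\theta$, and by $e^{-\xi}=\hat Y^1_\theta=\hat Y_\theta^2$ otherwise. Then $0\leq\xi\leq c(1+\zeta+\sup_{s\leq\zeta}|B_s|)$ for some constant $c$. So $\xi$ has moments of all orders, by the Burkholder--Davis--Gundy inequalities.

Put $y^i_s=\log\hat Y^i_s$ for $s<\zeta$, $y_s^i=-\xi$ for $s\geq\zeta$, and $u^i=\log(\Upsilon/\hat Y^i)$. The process $y^i$ jumps only at the default, by $u^i$. Before $\zeta$, by (\ref{param}),
\[
dy^i_s=z_idB_s+(mz_i-\ell e^{u_s^i})ds=z_idB_s-\big[\tfrac12d_i^2+\ell(e^{u^i_s}-1)\big]ds .
\]
This is (\ref{clock}). We obtain two solutions, with initial values $3\eps$ and $2\eps$. By Proposition \ref{sandwich}, $J_0\leq2\eps<3\eps\leq\bar J_0$.
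\end{proof}

\begin{Remark}
Since $0\in C$, we always have $\kappa(C)\leq K^2/2$. So the constant in (\ref{LQcond}) is divided by at least $16$. For $C=\{0,K\}$, the threshold is Novikov's constant $\gamma^2K^2/2$. For the set of all integers between $-K$ and $K$, it is $\gamma^2K/2$, which is only linear in $K$.
\end{Remark}

\section{Case of an interval}

From now on, $\Phi:[0,\infty)\to[0,\infty)$ is an arbitrary nondecreasing function. We consider the condition
\begin{equation}\label{test}
\int_1^\infty\frac{\Phi(x)}{x^2}\,dx=\infty .
\end{equation}
We need a one-sided form of Wald's identity, in the spirit of \cite{AGY}. No integrability of the jump is assumed.

\begin{Lemma}\label{wald}
Under a probability $\Q$, let $\tilde W$ be a Brownian motion, and let $\tilde M=N-\int\tilde\lambda\,dt$ be the compensated martingale of $N_t=\1_{\tau\leq t}$. Let $L=\int h\,d\tilde W+\int j\,d\tilde M$, where $h$ and $j$ are predictable and $\int_0^T(h_t^2+\tilde\lambda_t|j_t|)dt<\infty$ a.s. If
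\[
\E^\Q[L_T^+]<\infty\qquad\text{and}\qquad\liminf_{x\to\infty}x\,\Q([L]_T>x^2)=0,
\]
then $\E^\Q[L_T]\geq0$.
\end{Lemma}

The proof is postponed to Appendix \ref{Awald}.

\begin{Theorem}[Integral test]\label{Tint}
Let $C\neq\{0\}$ be a compact interval containing $0$.
\begin{enumerate}[(i)]
\item Suppose that (\ref{test}) holds and that $\E[e^{\Phi(R)}]<\infty$. Then, for every claim, {\rm(U)} holds and there exists an optimal strategy in $\Cc$.
\item Suppose that (\ref{test}) fails. There exist a market with $\mu=\beta=0$ and $\E[e^{\Phi(R)}]<\infty$, and a claim with moments of all orders, for which (\ref{bsde}) has two solutions with different initial values.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Here $\kappa=0$, and Proposition \ref{entropy} gives $\E^\Q[\Phi(R)]<\infty$. Suppose that $\Q(R>x)\geq c/x$ for some $c>0$ and all $x\geq x_0$. Since $\Phi$ is nondecreasing, we would get $\E^\Q[\Phi(R)]\geq c\int_{x_0}^\infty\Phi(x)x^{-2}dx=\infty$. Hence $\liminf_{x\to\infty}x\,\Q(R>x)=0$.

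Let $L=\int\delta\sigma\,d\tilde W+\int\delta\beta\,d\tilde M$. Then $[L]_T\leq4K^2R^2$, and $V\geq L_T$ by (\ref{verif}). If $\E^\Q[L_T^+]=\infty$, then $\E^\Q[e^V]=\infty$. Otherwise, Lemma \ref{wald} gives $\E^\Q[e^V]\geq1+\E^\Q[L_T]\geq1$.

\medskip
(ii) We use again the markets of Section \ref{family}. By symmetry, we may suppose that $[-c,0]\subset C$ for some $c>0$. Fix $0<\eps\leq c/2$.

\noindent\textbf{Step 1: an auxiliary function.} Put $r_n=2^{-n}$ and $a_n=3(\Phi(2^{n+2})+2^{n/2})$. Since (\ref{test}) fails, $\sum_na_nr_n<\infty$. Choose $n_0\geq 0$ such that $4^{n_0}\geq T$ and $\sum_{n\geq n_0}a_nr_n\leq\eps$. For $s,x\geq0$, define
\[
g(s,x)=\sum_{n\geq n_0}a_ne^{-r_n^2s/2}(1-e^{-r_nx}),\qquad\Lambda(s)=\sum_{n\geq n_0}a_n(1-e^{-r_n^2s/2}).
\]
These series can be differentiated term by term, and
\begin{equation}\label{g}
g(s,0)=0,\qquad0\leq\partial_xg\leq\eps,\qquad\partial_sg+\tfrac12\partial^2_{x}g=-\Lambda'(s).
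\end{equation}

\noindent\textbf{Step 2: the market.} Let $H=1+B$, and let $\theta$ be its hitting time of $0$. For $s<\theta$, put
\[
u_s=g(s,H_s)-cH_s\leq-\frac c2H_s,\qquad\ell_s=\frac{\Lambda'(s)}{1-e^{u_s}}.
\]
Then $\Lambda'(s)\leq\ell_s\leq\Lambda'(0)(1+2/(cH_s))$. The Green function of $H$ killed at $0$ is $2\min(1,x)$, so $\E[\int_0^\theta H_s^{-1}\1_{H_s\leq1}ds]=2$. Hence $\int_0^\theta\ell_sds<\infty$ a.s., and the market is well defined.

By (\ref{tail}) and the inequality $1-e^{-1/2}>1/3$, we have for $n\geq n_0$
\[
\P(\zeta>4^n)\leq e^{-\Lambda(4^n)}\leq\exp\big(-\Phi(2^{n+2})-2^{n/2}\big).
\]
On $\{\zeta\leq4^{n+1}\}$ we have $R\leq2^{n+2}$. Summing over the events $\{4^n<\zeta\leq4^{n+1}\}$, we get $\E[e^{\Phi(R)}]<\infty$. Also, $\zeta$ has moments of all orders, and so has the claim $\xi=cH_\zeta$.

\noindent\textbf{Step 3: the two solutions.} The process $y^2_s=-cH_{s\wedge\zeta}$ satisfies (\ref{clock}), with $z=-c\in C$ and with no jump. Next, put $y^1_s=-g(s,H_s)$ for $s<\zeta$, and $y_s^1=-\xi$ for $s\geq\zeta$. This process jumps only at the default, by $u$. Before $\zeta$, by (\ref{g}),
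\[
dy_s^1=\Lambda'(s)ds-\partial_xg(s,H_s)dB_s=-\ell_s(e^{u_s}-1)ds-\partial_xg(s,H_s)dB_s .
\]
Since $-\partial_xg\in[-c,0]\subset C$, this is again (\ref{clock}). The two solutions satisfy
\begin{equation}\label{two}
Y_0^2=e^{-c}<e^{-\eps}\leq Y_0^1,
\end{equation}
which proves (ii).
\end{proof}

\begin{Remark}
Condition (\ref{test}) holds for $\Phi(x)=x/\log(e+x)$ and fails for $\Phi(x)=x/\log^2(e^2+x)$. It involves neither $\gamma$ nor the size of $C$. In particular, if $\beta$ is bounded and $\Sigma_T$ has one finite exponential moment, however small, then (U) holds for all $\gamma$ and all compact intervals containing $0$. This covers a positive variance process of Heston type.
\end{Remark}

\section{Approximation of the value function and indifference pricing}

Following \cite[Definition 4.1]{LQ}, let $\Ac$ be the set of predictable $\pi$ with the following two properties: $\int_0^T(|\pi\mu|+\pi^2\sigma^2+\lambda\pi^2\beta^2)dt<\infty$ a.s., and for each $t$ the process $(X_s^\pi-X_t^\pi)_{s\geq t}$ is bounded below. The non constrained value function is $J_t^\infty=\essinf_{\pi\in\Ac}J_t^\pi$. We denote by $J^k$ and $\bar J^k$ the processes $J$ and $\bar J$ for $C=[-k,k]$.

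Making the claim explicit in the notation, the buying prices of Hodges and Neuberger \cite{HN} are
\[
p^k=\frac1\gamma\log\frac{J_0^k(0)}{J_0^k(\xi)},\qquad p=\frac1\gamma\log\frac{J_0^\infty(0)}{J_0^\infty(\xi)},
\]
whenever the denominators are positive. The next lemma is a variant of \cite[Theorem 5.1]{LQ}, of which we give a direct proof.

\begin{Lemma}\label{barlimit}
In every market, $\bar J_t^k$ decreases a.s.\ to $J^\infty_t$ as $k\to\infty$.
\end{Lemma}

\begin{proof}
Clearly $\bar J_t^k\geq\bar J_t^{k+1}\geq J_t^\infty$. Let $\pi\in\Ac$. Without changing $J_t^\pi$, we may suppose that $\pi$ vanishes on $[0,t]$, and then $X^\pi\geq-c$ for some constant $c$. Put $\pi^k=\pi\1_{|\pi|(1+|\beta|)\leq k}$. Then $X^{\pi^k}\to X^\pi$ uniformly in probability.

Stop $\pi^k$ at the first time when $|X^{\pi^k}-X^\pi|\geq1$ or $X^{\pi^k}\geq k$. Each jump of $X^{\pi^k}$ is at most $k$, and is either zero or equal to the jump of $X^\pi$. So the stopped wealth stays in $[-c-1,2k]$, and its terminal value tends to $X_T^\pi$ in probability. Bounded convergence gives $\lim_k\bar J_t^k\leq J_t^\pi$.
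\end{proof}

\begin{Theorem}[Approximation of the indifference price]\label{Tprice}\hfill
\begin{enumerate}[(i)]
\item Suppose that (\ref{test}) holds and that $\E[e^{\Phi(R)}]<\infty$. Then, for every claim and every $t$, $J_t^k$ decreases a.s.\ to $J_t^\infty$. If moreover $J_0^\infty(\xi)>0$, then $p^k\to p$.
\item Suppose that (\ref{test}) fails, and let $0<\eps\leq1/2$. There exist a market with $\mu=\beta=0$ and $\E[e^{\Phi(R)}]<\infty$, and a stopping time $\rho$, such that $\xi=1+\int_0^\rho dS_t/S_{t}$ is a claim with moments of all orders and
\[
p^k=1\quad\text{for all }k\geq1,\qquad\text{whereas}\qquad p\leq\eps .
\]
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) By Theorem \ref{Tint} and Proposition \ref{sandwich}, $J^k_t=\bar J^k_t>0$. It remains to apply Lemma \ref{barlimit} to the claims $\xi$ and $0$, noting that $J_0^\infty(0)\geq J_0^\infty(\xi)$.

(ii) Take the market of Theorem \ref{Tint} (ii), with $(c,\eps)$ replaced by $(\gamma,\gamma\eps)$, and return to the original units. The claim is $\xi=H_\zeta$, which has the stated form with $s(\rho)=\zeta$.

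Since $\E[\Sigma_T]<\infty$, the wealth of any bounded strategy is a $\P$-martingale, and $\E[\xi]=1$. By Jensen's inequality, $J_0^k(0)\geq1$ and $J_0^k(\xi)\geq e^{-\gamma}$. For $k\geq1$, these bounds are attained by the strategies $0$ and $-\1_{[0,\rho]}$. Hence $p^k=1$.

On the other hand, $Y^1$ is a solution for every $C=[-k,k]$ with $k\geq1$. By Proposition \ref{sandwich} and (\ref{two}), $\bar J_0^k(\xi)\geq e^{-\gamma\eps}$. Lemma \ref{barlimit} then gives $J_0^\infty(\xi)\geq e^{-\gamma\eps}$. Since $J_0^\infty(0)\leq1$, we get $p\leq\eps$.
\end{proof}

\section{Poisson jumps}

In this section, $N$ is a Poisson process of intensity $\lambda=1$, independent of $W$. This is the simplest case of the model of \cite[Section 9.2]{LQ}. Assumption \ref{standing} and the definitions of Section 2 are unchanged, and we speak of a {\em Poisson market}. The integral test is no longer valid.

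\begin{Theorem}[Threshold for Poisson jumps]\label{Tpois}
Let $C$ be a compact interval with $\min C<0\leq\max C$.
\begin{enumerate}[(i)]
\item If $\liminf_{x\to\infty}\Phi(x)/x>0$, then {\rm(U)} holds for every claim in every Poisson market with $\E[e^{\Phi(R)}]<\infty$.
\item Otherwise, there exist a Poisson market with $\sigma\leq1$ and $\E[e^{\Phi(R)}]<\infty$, and a claim with moments of all orders, for which (\ref{bsde}) has two solutions with different initial values.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) The proof of Proposition \ref{sandwich} applies unchanged, since $N_T$ has all exponential moments. In Proposition \ref{entropy}, the bound $N_T\leq1$ is used only in (\ref{onejump}), and here $c_0=0$. So $\E^\Q[\Phi(R)]<\infty$, and hence $\E^\Q[R]<\infty$. By Davis' inequality, the sum of the two stochastic integrals in (\ref{verif}) has mean zero. Thus $\E^\Q[e^V]\geq1$.

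\medskip
(ii) Let $c>0$ be such that $[-2c,0]\subset C$.

\noindent\textbf{Step 1: the market.} Since $\liminf\Phi(x)/x=0$, we can choose inductively $x_1,x_2,\dots$ such that, with $h_i=\Phi(2x_i)+\sqrt{x_i}$,
\[
x_i\geq2+\sqrt T+\sum_{l<i}x_l,\qquad\sum_{i\geq1}\frac{h_i}{x_i}\leq c,\qquad\sum_{i\geq1}e^{-h_i}<T .
\]
Let $G$ solve $dG=(1-G^2)dW$ with $G_0=0$. It stays in $(-1,1)$, and we put $\sigma=1-G^2$. Let $\tau_i$ be the $i$-th jump time of $N$, with $\tau_0=0$. Define $H$ by $H_0=1$ and
\[
dH_t=\sigma_tdW_t+x_i(dN_t-e^{h_i}dt)\quad\text{on }(\tau_{i-1},\tau_i].
\]
Let $\theta$ be the hitting time of $0$ by $H$, and call $(\tau_{i-1}\wedge\theta,\tau_i\wedge\theta]$ the $i$-th period. We take $\beta=x_i$ and $\mu=-x_ie^{h_i}$ in the $i$-th period, and $\mu=\beta=0$ after $\theta$.

In the $i$-th period, $0\leq H_{t^-}\leq x_i-x_ie^{h_i}(t-\tau_{i-1})$. So this period has length at most $e^{-h_i}$. It follows that $\theta<T$ and that $\P(N_\theta\geq i)\leq e^{-h_i}$. On $\{N_\theta=i\}$ with $i\geq1$, we have $R\leq2x_i$. Therefore
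\[
\E[e^{\Phi(R)}]\leq e^{\Phi(\sqrt T)}+\sum_{i\geq1}e^{-\sqrt{x_i}}<\infty .
\]

\noindent\textbf{Step 2: solutions of the dynamics.} Let $\eta_0=0$, let $d\eta=h_idN-(e^{h_i}-1)dt$ in the $i$-th period, and let $\eta$ be constant after $\theta$. Let $\pi\in\Cc$ vanish after $\theta$. In the $i$-th period, the process $\eta+X^\pi$ has coefficients $z=\pi\sigma$ and $u=h_i+\pi x_i$. For these coefficients,
\[
F'(\pi)=-\mu-x_ie^{h_i}=0,\qquad\min_CF=F(\pi)=-\pi\mu+e^{h_i}-1 .
\]
So $\eta+X^\pi$, plus any constant, satisfies the dynamics in (\ref{log}).

\noindent\textbf{Step 3: the two solutions.} Take $\pi=-\sum_i(h_i/x_i)\1_{(0,\tau_i\wedge\theta]}$, which has values in $[-c,0]$. We have $H\geq0$ up to $\theta$, and $H_{\tau_i}\geq x_i$ if $\tau_i\leq\theta$. Hence
\[
X_t^\pi=\sum_{i\geq1}\frac{h_i}{x_i}\big(1-H_{t\wedge\tau_i\wedge\theta}\big)\leq c-\sum_{i\leq N_{t\wedge\theta}}h_i\leq c+T-\eta_t .
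\]
The processes
\[
y_t^1=\eta_t+X_t^\pi-c-T,\qquad y_t^2=y_t^1-cH_{t\wedge\theta}
\]
are therefore nonpositive. They correspond to the strategies $\pi$ and $\pi-c\1_{(0,\theta]}$, which both belong to $\Cc$. They have the same terminal value, denoted by $-\xi$, and $y_0^1-y_0^2=c$.

Finally, on $\{N_\theta=i\}$ we have $-\eta_T\leq i+1$ and $\sup_{t\leq\theta}H_t\leq2x_i$, with the convention $x_0=1$. So $0\leq\xi\leq i+1+2cx_i+c+T$ on this event, whose probability is at most $e^{-\sqrt{x_i}}$ for $i\geq1$. Hence $\xi$ has moments of all orders.
\end{proof}

\begin{Remark}
This market has an equivalent local martingale measure. Indeed, for the solution $e^{y^1}$ we have $\nu=\pi$ and $D=e^\eta$. This process is a martingale by Proposition \ref{entropy}, and under $\Q$ the drift $-F'(\nu)$ of the stock vanishes.
\end{Remark}

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

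\section{Proof of the existence of a solution (Proposition \ref{sandwich} (ii))}\label{Aexist}

\noindent\textbf{Step 1: truncation.} Let $\Gamma_n=\{|\mu|+\sigma+|\beta|+\lambda\leq n\}$. The driver $\1_{\Gamma_n}f$ vanishes at the origin and is uniformly Lipschitz in $(y,z,\sqrt{\lambda_t}\,u)$. The usual contraction argument (see \cite{TL}) needs only the representation property. It gives a square integrable solution $(Y^n,Z^n,U^n)$ of the BSDE with this driver and terminal value $e^{-\xi}$, and $\sup_t|Y^n_t|\in L^2$.

Let $\pi\in\Cc$ vanish outside $\Gamma_n$. Then $\sup_t|X_t^\pi|$ has all exponential moments, so $\sup_t|e^{-X_t^\pi}Y_t^n|$ is integrable. By the computation (\ref{product}), $e^{-X^\pi}Y^n$ is a submartingale. It is a martingale when $\pi$ minimizes the driver on $\Gamma_n$. Hence $Y^n_t$ is the essential infimum of $J_t^\pi$ over these strategies, and $0\leq Y^{n+1}\leq Y^n\leq1$.

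Stopping such a strategy when $|X^\pi|$ exceeds a given level yields an element of $\Cc_b$. Letting the level tend to infinity, we get $\bar J_t\leq Y_t^n$ by dominated convergence. Put $Y=\lim_nY^n$, so that $Y_t\geq\bar J_t$.

\medskip
\noindent\textbf{Step 2: passage to the limit.} Write $f_n=\1_{\Gamma_n}f(\cdot,Y_-^n,Z^n,U^n)$. As in Section 3.1, the sequence $\E[\int_0^T(|Z^n|^2+\lambda|U^n|^2)dt]$ is bounded, and $f_n$ satisfies (\ref{fbound}) with $c=1$ and $Z=Z^n$. Let
\[
\rho_m=\inf\Big\{t:\int_0^t(|\mu_s|+\sigma_s^2+\lambda_s)ds\geq m\Big\}\wedge T .
\]
For $l\geq n$, It\^o's formula applied to $(Y^n-Y^l)^2$ gives
\begin{multline*}
\E\Big[\int_0^{\rho_m}\big(|Z^n-Z^l|^2+\lambda|U^n-U^l|^2\big)dt\Big]\\
\leq\E\big[(Y^n_{\rho_m}-Y_{\rho_m})^2\big]+2\,\E\Big[\int_0^{\rho_m}(Y^n-Y)(|f_n|+|f_l|)dt\Big].
\end{multline*}
By (\ref{fbound}), the Cauchy--Schwarz inequality and dominated convergence, the right-hand side tends to $0$ as $n\to\infty$, uniformly in $l$. So $(Z^n,U^n)$ converges in this norm on each $[0,\rho_m]$ to a pair $(Z,U)$.

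Along a subsequence, $f_n\to f(\cdot,Y,Z,U)$ a.e. The bounds (\ref{fbound}) converge in $L^1(dt\otimes d\P)$ on $[0,\rho_m]$, so $f_n$ also converges in this space. Thus $Y^n\to Y$ uniformly on $[0,\rho_m]$ in probability, and $Y$ is c\`adl\`ag and satisfies the equation there. Since a.s.\ $\rho_m=T$ for large $m$, the triple $(Y,Z,U)$ is a solution. By part (i) of the proposition, $Y_t\leq\bar J_t$, and equality follows. \qed

\section{Proof of Lemma \ref{wald}}\label{Awald}

All expectations are taken under $\Q$. Let $\rho_n=\inf\{t:L_t\leq-n\}\wedge T$. In Steps 1 and 2, we suppose in addition that the upward jump $\iota=\int_0^Tj_t^+dN_t$ is integrable.

\medskip
\noindent\textbf{Step 1: reduction to a positive local martingale.} Fix $n\geq1$, and put $P_t=1+(n+L_{t\wedge\rho_n})^+$. On $(0,\rho_n]$, let $j'=\max(j,-n-L_-)$. Then $j\leq j'\leq j^+$, $|j'|\leq|j|$, and
\[
dP=h\,d\tilde W+j'd\tilde M+(j'-j)\tilde\lambda\,dt .
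\]
Hence
\[
G_t=P_t\exp\Big(-\int_0^{t\wedge\rho_n}\frac{(j_s'-j_s)\tilde\lambda_s}{P_s}\,ds\Big)
\]
is a positive local martingale. It satisfies $G_0=n+1$, $G\leq P$ and $[G]\leq[L]$. It has at most one jump, and $\Delta G\leq\iota$.

We show in Step 2 that $\E[G_T]=G_0$. This gives $\E[P_T]\geq n+1$, that is $\E[\max(L_{\rho_n},-n)]\geq0$. These variables are at most $L_T^+$ and tend to $L_T$. Fatou's lemma then gives $\E[L_T]\geq0$.

\medskip
\noindent\textbf{Step 2: $G$ is a martingale.} For $x>0$, let $\phi_x(v)=x(1-e^{-v/x})$. By It\^o's formula, $\phi_x(G)+A^x$ is a local martingale, where $A^x$ is the nondecreasing process
\[
A_t^x=\frac1{2x}\int_0^te^{-G_s/x}d\langle G^c\rangle_s+\sum_{s\leq t}\big(\phi_x(G_{s^-})+\phi_x'(G_{s^-})\Delta G_s-\phi_x(G_s)\big).
\]
Since $0\leq\phi_x\leq x$, localization shows that $A_T^x$ is integrable and that this local martingale is a martingale. For any stopping time $\theta\leq T$, we thus have
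\begin{equation}\label{Ax}
\E[A_T^x-A_\theta^x]=\E[\phi_x(G_\theta)-\phi_x(G_T)]\leq x\,\Q(\theta<T).
\end{equation}
Taking $\theta=0$ in the equality, we see that $\E[A_T^x]\leq G_0$, and that $\E[A_T^x]\to G_0-\E[G_T]$ as $x\to\infty$.

On $\{\sup_tG_t\leq x\}$, Taylor's formula gives $A_T^x\geq[G]_T/(2ex)$. By the maximal inequality and Markov's inequality,
\begin{equation}\label{weak}
\Q([G]_T>x^2)\leq(1+2e)G_0/x\leq7G_0/x .
\end{equation}

We now bound $A^x$ from above. Its only jump is at most $(\Delta G)^2/(2x)$, and also at most $x+\iota$. It is therefore at most
\[
x^{-1}([G]_T\wedge x^2)+\iota\,\1_{[G]_T>x^2}.
\]
Let $\theta=\inf\{t:\langle G^c\rangle_t\geq x^2\}\wedge T$. The continuous part of $A_\theta^x$ is at most $([G]_T\wedge x^2)/(2x)$, and $x\,\Q(\theta<T)\leq x^{-1}\E[[G]_T\wedge x^2]$. With (\ref{Ax}), we get
\[
\E[A_T^x]\leq\frac3x\,\E\big[[G]_T\wedge x^2\big]+\E\big[\iota\,\1_{[G]_T>x^2}\big].
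\]
The last term tends to $0$. For $0<\eps<1$, (\ref{weak}) gives
\[
\frac1x\,\E\big[[G]_T\wedge x^2\big]=\frac1x\int_0^x2r\,\Q([G]_T>r^2)\,dr\leq14\,G_0\,\eps+x\,\Q([L]_T>\eps^2x^2).
\]
By assumption, the last term tends to $0$ along some sequence $x\to\infty$. Hence $0\leq G_0-\E[G_T]\leq42\,G_0\,\eps$. Since $\eps$ is arbitrary, $\E[G_T]=G_0$.

\medskip
\noindent\textbf{Step 3: the general case.} Let $\bar\tau=\tau\wedge T$ and $E_m=\{0\leq L_{\bar\tau}\leq m\}$. The local martingale $\1_{E_m}(L_t-L_{t\wedge\bar\tau})$ is an integral with respect to $\tilde W$ only, and its terminal value is at most $L_T^+$. By the case already proved, $\E[L_{\bar\tau}\1_{E_m}]\leq\E[L_T^+]$. Letting $m\to\infty$, we see that $L_{\bar\tau}^+$ is integrable.

The upward jump of $L$ stopped at $\rho_n$ is at most $n+L_{\bar\tau}^+$, hence integrable, and $L_{\rho_n}\leq L_T^+$. The case already proved, applied to this stopped process, gives $\E[L_{\rho_n}]\geq0$. A last application of Fatou's lemma gives $\E[L_T]\geq0$. \qed

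\begin{thebibliography}{99}

\bibitem{ABE} Ankirchner S., Blanchet-Scalliet C. and Eyraud-Loisel A. (2010): Credit risk premia and quadratic BSDEs with a single jump, \emph{Int. J. Theor. Appl. Finance}, 13, 1103--1129.

\bibitem{AGY} Az\'ema J., Gundy R.F. and Yor M. (1980): Sur l'int\'egrabilit\'e uniforme des martingales continues, \emph{S\'eminaire de Probabilit\'es XIV}, Lecture Notes in Math. 784, 53--61.

\bibitem{Be} Becherer D. (2006): Bounded solutions to backward SDEs with jumps for utility optimization and indifference hedging, \emph{Ann. Appl. Probab.}, 16, 2027--2054.

\bibitem{BH} Briand P. and Hu Y. (2008): Quadratic BSDEs with convex generators and unbounded terminal conditions, \emph{Probab. Theory Related Fields}, 141, 543--567.

\bibitem{six} Delbaen F., Grandits P., Rheinl\"ander T., Samperi D., Schweizer M. and Stricker C. (2002): Exponential hedging and entropic penalties, \emph{Math. Finance}, 12, 99--123.

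\bibitem{DHR} Delbaen F., Hu Y. and Richou A. (2011): On the uniqueness of solutions to quadratic BSDEs with convex generators and unbounded terminal conditions, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 47, 559--574.

\bibitem{FMW} Frei C., Mocha M. and Westray N. (2012): BSDEs in utility maximization with BMO market price of risk, \emph{Stochastic Process. Appl.}, 122, 2486--2519.

\bibitem{HN} Hodges S.D. and Neuberger A. (1989): Optimal replication of contingent claims under transaction costs, \emph{Review of Futures Markets}, 8, 222--239.

\bibitem{HIM} Hu Y., Imkeller P. and M\"uller M. (2005): Utility maximization in incomplete markets, \emph{Ann. Appl. Probab.}, 15, 1691--1712.

\bibitem{HLT} Hu Y., Liang G. and Tang S.: Utility maximization in constrained and unbounded financial markets: applications to indifference valuation, regime switching, consumption and Epstein--Zin recursive utility, arXiv:1707.00199.

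\bibitem{HR} Hulley H. and Ruf J. (2019): Weak tail conditions for local martingales, \emph{Ann. Probab.}, 47, 1811--1825.

\bibitem{JYC} Jeanblanc M., Yor M. and Chesney M. (2009): \emph{Mathematical Methods for Financial Markets}, Springer.

\bibitem{KL} Kharroubi I. and Lim T. (2014): Progressive enlargement of filtrations and backward stochastic differential equations with jumps, \emph{J. Theoret. Probab.}, 27, 683--724.

\bibitem{LQ} Lim T. and Quenez M.-C.: Exponential utility maximization and indifference price in an incomplete market with defaults, arXiv:0811.4715. Statement numbers refer to this preprint. A revised version appeared in \emph{Electron. J. Probab.}, 16 (2011), 1434--1464.

\bibitem{LN} Liptser R. and Novikov A. (2006): Tail distributions of supremum and quadratic variation of local martingales, in \emph{From Stochastic Calculus to Mathematical Finance}, Springer, 421--432.

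\bibitem{MW} Mocha M. and Westray N. (2012): Quadratic semimartingale BSDEs under an exponential moments condition, \emph{S\'eminaire de Probabilit\'es XLIV}, 105--139.

\bibitem{Mo} Morlais M.-A. (2009): Utility maximization in a jump market model, \emph{Stochastics}, 81, 1--27.

\bibitem{No} Novikov A.A. (1972): On an identity for stochastic integrals, \emph{Theory Probab. Appl.}, 17, 717--720.

\bibitem{Ru} Ruf J. (2013): A new proof for the conditions of Novikov and Kazamaki, \emph{Stochastic Process. Appl.}, 123, 404--421.

\bibitem{Sc} Schachermayer W. (2003): A super-martingale property of the optimal portfolio process, \emph{Finance Stoch.}, 7, 433--456.

\bibitem{TL} Tang S. and Li X. (1994): Necessary conditions for optimal control of stochastic systems with random jumps, \emph{SIAM J. Control Optim.}, 32, 1447--1475.

\end{thebibliography}

\end{document}
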